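# Scarce Sampling: Exact Approximation Ratios for Stochastic Steiner Tree and Facility Location with Few Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In two-stage stochastic optimization, a planner buys part of a solution before the demand is known and completes it afterwards at $\sigma$ times the price. The boosted sampling method of Gupta, Pál, Ravi and Sinha obtains constant-factor approximations from $\sigma$ sample scenarios. We ask how well *any* algorithm can do with $N$ samples, on worst-case instances and distributions, with no limit on running time.

- For rooted STEINER TREE, the best ratio is exactly $1+\sigma/(N+1)$ whenever $2\le N+1\le\sigma/\varphi$, where $\varphi$ is the golden ratio. Boosted sampling with an exact Steiner solver attains it.
- For metric FACILITY LOCATION with only opening costs inflated, the same formula is exact whenever $2\le N+1\le\sigma/35$. It is attained in polynomial time.

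For STEINER TREE we also show that the minimum spanning tree heuristic, given a Poisson number of samples with mean $n\le\sigma/2$, has ratio at most $1+\sigma/n$. When $N+1>\sigma/\varphi$ we do not determine the best ratio, but place it between $16/7-O(1/\sigma)$ and $\varphi^2$.

**Keywords:** stochastic optimization, boosted sampling, sample complexity, approximation algorithms

## 1. INTRODUCTION

A planner who builds ahead of demand rarely knows its distribution. Often the only evidence is a short record of past scenarios, which no amount of computing will lengthen. It is then natural to ask how good a plan this record can support.

Take STOCHASTIC STEINER TREE. A random set of terminals must be connected to the root of a graph. An edge costs its length if bought before the terminals are revealed, and $\sigma$ times its length afterwards. Gupta, Pál, Ravi and Sinha [6] proposed *boosted sampling*: draw $\lfloor\sigma\rfloor$ scenarios, buy an $\alpha$-approximate Steiner tree on their union, and attach the true terminals when they arrive. Using $\beta$-strict cost shares they proved a ratio of $\alpha+\beta$, with $\beta=2$ for this problem. They also observed that $\Omega(\sigma)$ samples are necessary.

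With $N\le\sigma-1$ samples their argument gives $\alpha+\beta\sigma/(N+1)$. This bound does not say which losses are due to the analysis, which to the algorithm, and which to lack of information. Is simply connecting the sampled terminals ever the *best possible* use of the samples?

**Our Results.** It is, provided the samples are scarce. Write $\varphi=(1+\sqrt5)/2$.

**Main Result 1.1** *The best ratio achievable from $N\ge1$ samples, with unlimited computation, is exactly*
$$1+\frac{\sigma}{N+1}$$
*for rooted STEINER TREE if $N+1\le\sigma/\varphi$, and for metric FACILITY LOCATION with only opening costs inflated if $N+1\le\sigma/35$.*

This combines Theorems 3.1, 5.1 and 6.1. Over most of the range, even Steiner points are dispensable: Theorem 4.1 obtains essentially the same ratio from minimum spanning trees. In particular, they give a 3-approximation with $\sigma/2$ samples in expectation, where [6] gives 4 with $\lfloor\sigma\rfloor$ samples.

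The golden ratio marks a real limit of the method. No algorithm that connects all its samples has ratio below $\varphi^2-O(1/\sigma)$, and with $\lfloor\sigma\rfloor$ samples its ratio is at least $3-O(1/\sigma)$ (Theorem 6.3). So for large $\sigma$, boosted sampling with an exact solver improves from 3 to $2.618$ when it discards 38% of its samples.

| Problem | Samples | Upper bound | Lower bound, all algorithms |
|---|---|---|---|
| Steiner Tree | $2\le N+1\le\sigma/\varphi$ | $1+\sigma/(N+1)$ † | $1+\sigma/(N+1)$ |
| Steiner Tree | Poisson, mean $n\le\sigma/2$ | $1+\sigma/n$ | $(1-e^{-n})(1+\sigma/n)$ |
| Steiner Tree | $N+1>\sigma/\varphi$ | $\varphi^2$ † | $16/7-O(1/\sigma)$ |
| Facility Location | $2\le N+1\le\sigma/35$ | $1+\sigma/(N+1)$ | $1+\sigma/(N+1)$ |

**Figure 1.1:** *Results for $\sigma\ge2$. † Uses an exact Steiner solver. The other algorithms run in polynomial time.*

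**Related Work.** If the number of samples may grow polynomially with $\sigma$, $1/\epsilon$ and the instance size, sampling loses only a factor $1+\epsilon$ in broad classes of two-stage problems [1, 10]. Our bound of $16/7$ shows that some dependence on the instance size is unavoidable for STEINER TREE.

The closest earlier analysis is the *core detouring* of Eisenbrand, Grandoni, Rothvoß and Schäfer [2]. It applies to single-sink rent-or-buy, which corresponds to scenarios with one terminal. They lower the sampling rate and bound the connection cost by an expression of the same shape as ours. Their argument routes single clients through a connected core. Here scenarios are arbitrary correlated sets, and the optimal first stage may be disconnected.

We use moats instead, as in primal-dual algorithms [5]. A related charging step appears in the 1.288-approximation for deterministic STEINER TREE of Li, Zeng, Zhang and Zhang [9, Lemma 5.6], which bounds a weighted count of clusters on one fixed tree. We must move charge between the trees of different scenarios.

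Our first lower bound adapts the online constructions of Imase and Waxman [7] and Fotakis [3]. See also [4] for online Steiner trees with stochastic inputs.

## 2. MODEL AND NOTATION

We are given a connected graph with positive edge lengths $c_e$, a root $r$, and an inflation factor $\sigma\ge1$. Let $d$ be the shortest-path metric. Passing to the metric completion does not change the problem. A *scenario* is a set $S$ of non-root vertices, drawn from a distribution $\pi$.

A *plan* consists of an edge set $F_0$ and, for each $S$, an edge set $F_S$ such that $F_0\cup F_S$ connects $S$ to $r$. Fix an optimal plan, and write its cost as
$$Z^*=Z_0+Z_r,\qquad Z_0=c(F_0^*),\qquad Z_r=\sigma\,\mathbf E[c(F^*_S)].$$

**Definition 2.1** An *$N$-sample algorithm* knows the graph and $\sigma$, but its only information about $\pi$ is $N$ independent samples. It chooses $F_0$, sees a fresh scenario $S$, and chooses $F_S$. Its *ratio* is the least $\rho$ such that $\mathbf E[c(F_0)+\sigma c(F_S)]\le\rho Z^*$ for all graphs and all $\pi$.

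Let $T_S\subseteq F_0^*\cup F_S^*$ be a minimal tree containing $S\cup\{r\}$. All its leaves lie in $S\cup\{r\}$. Put $p_e=\Pr[e\in T_S]$. An edge outside $F_0^*$ has $p_e\le\Pr[e\in F_S^*]$, so for all $a,b\ge0$,
$$\sum_e c_e\min\{a,\;b\sigma p_e\}\le aZ_0+bZ_r.\tag{2.1}$$

### 2.1 Clusters and moats

Let $\mathrm{mst}(S\mid D)$ be the cost of a minimum spanning tree of the complete graph on $S\cup D\cup\{r\}$ with lengths $d$, after $D\cup\{r\}$ is contracted to a point. Put $\mathrm{mst}(D)=\mathrm{mst}(D\mid\emptyset)$.

The *$t$-clusters* of $S$ are the components of the graph on $S$ that joins pairs at distance at most $2t$. Kruskal's algorithm gives
$$\mathrm{mst}(S\mid D)=2\int_0^\infty\#\{t\text{-clusters }C\text{ of }S:\ d(C,D\cup\{r\})>2t\}\,dt.\tag{2.2}$$

View each edge as a segment of length $c_e$, and extend $d$ to the resulting space $\Gamma$. We say that $S$ *uses* a point $x\in\Gamma$ if $x$ lies on $T_S$. The *moat* of a $t$-cluster $C$ is the finite set $\partial C=\{x\in\Gamma:d(x,C)=t\}$. We ignore the finitely many $t$ for which a moat can contain a vertex.

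For $S\neq\emptyset$ and $t=d(x,S)$, the terminals of $S$ nearest to $x$ all lie in one $t$-cluster, which we call $C(S,x)$. If $x\in\partial C$ for a $t$-cluster $C$ of $S$, then $d(x,S)=t$ and $C(S,x)=C$. In particular, distinct moats of $S$ are disjoint. Since $d(\cdot,S)$ is piecewise linear with slopes $\pm1$ along edges, every $w\ge0$ satisfies
$$\int_0^\infty\ \sum_{t\text{-clusters }C}\ \sum_{x\in\partial C}w(x)\,dt\le\int_\Gamma w(x)\,dx.\tag{2.3}$$

## 3. APPROXIMATION VIA MOATS

### 3.1 Algorithm: Boosted sampling with $N$ samples

The algorithm is that of [6], with the number of samples left free. Let $\mathcal A$ be an $\alpha$-approximation algorithm for STEINER TREE.

**Algorithm Boost($N$)**

1. Draw samples $D_1,\dots,D_N$, and let $D$ be their union.
2. Buy the tree that $\mathcal A$ returns for $D\cup\{r\}$.
3. When $S$ arrives, buy a shortest path for each edge of the tree defining $\mathrm{mst}(S\mid D)$.

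**Theorem 3.1** *For $N\ge1$, the expected cost of* Boost($N$) *is at most*
$$\Big(\alpha+\frac{\sigma}{N+1}\Big)Z_0+\Big(2+\frac{\alpha N}{\sigma}\Big)Z_r.$$
*If $\alpha=1$ and $N+1\le\sigma/\varphi$, its ratio is at most $1+\sigma/(N+1)$.*

The theorem rests on the following inequality. Strict cost shares would give $2/(N+1)$ in place of $1/(N+1)$.

**Theorem 3.2** *For $N\ge1$,*
$$\mathbf E[\mathrm{mst}(S\mid D)]\le\sum_e c_e\min\Big\{\frac1{N+1},\,2p_e\Big\}.$$

**Proof of Theorem 3.1.**

*First stage:* The set $F_0^*\cup F^*_{D_1}\cup\dots\cup F^*_{D_N}$ connects $D$ to $r$. So the expected first-stage cost is at most $\alpha(Z_0+NZ_r/\sigma)$.

*Second stage:* By Theorem 3.2 and (2.1), the expected cost is at most $\sigma Z_0/(N+1)+2Z_r$.

For the last assertion, note that $2+N/\sigma\le2+1/\varphi=1+\varphi\le1+\sigma/(N+1)$. ∎

**Corollary 3.3** *Let $\rho=(\alpha+2+\sqrt{\alpha^2+4})/2$ and $\lambda=(\rho-2)/\alpha$. Then $\lfloor\lambda\sigma\rfloor$ samples and one call to $\mathcal A$ suffice for ratio $\rho$.*

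**Proof.** We have $\rho=\alpha+1/\lambda=2+\alpha\lambda$. If $\lambda\sigma\ge1$, apply Theorem 3.1. Otherwise buy nothing in advance and run $\mathcal A$ on $S$. This has ratio at most $\alpha\sigma<\alpha/\lambda\le\rho$, where the last step uses $\alpha\lambda\ge\alpha-1$. ∎

For $\alpha=1$ this gives ratio $\varphi^2$ from $\lfloor\sigma/\varphi\rfloor$ samples. With the algorithm of [9] it gives 2.834 in polynomial time, where the analysis of [6] gives 3.288.

The rest of this section proves Theorem 3.2.

### 3.2 Charging a moat

By (2.2), each cluster far from the samples must be paid for twice. The usual argument charges both payments to a point where $T_S$ crosses the moat. However, the tree of a sample has no leaf inside such a moat. If it enters at that point, it must leave at another, and the two points can share the charge.

Let $D$ be the union of any random finite family of samples. For a fixed scenario $S$ and a point $x$, define the events
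$$A=A(S,x)=\{d(C(S,x),D\cup\{r\})>2d(x,S)\},\qquad U=U(x)=\{\text{some sample uses }x\}.$$
Take $A$ to be empty if $S=\emptyset$. For a parameter $\theta>0$, put
$$b_S(x)=\min\{\Pr[A],\ \theta\Pr[A\cap U]\},\qquad w_S(x)=\begin{cases}2\Pr[A]-b_S(x)&\text{if }S\text{ uses }x,\\ b_S(x)&\text{otherwise.}\end{cases}$$
Note that $w_S\ge b_S\ge0$.

**Lemma 3.4** *For every $S$ and $\theta$, we have $\mathbf E_D[\mathrm{mst}(S\mid D)]\le\int_\Gamma w_S(x)\,dx$.*

**Proof.** Fix a $t$-cluster $C$ of $S$. For every $x\in\partial C$, the event $A(S,x)$ is the same, namely $A=\{d(C,D\cup\{r\})>2t\}$. By (2.2) and (2.3), it suffices to show that $\sum_{x\in\partial C}w_S(x)\ge2\Pr[A]$.

We may assume $\Pr[A]>0$. Then $d(C,r)>2t$, so $T_S$ contains a point $x_0\in\partial C$.

Suppose that $A$ occurs and a sample $D_i$ uses $x_0$. Walk along $T_{D_i}$ from $x_0$, starting in the direction of a shortest path to $C$, and continue without backtracking until a leaf is reached. The distance to $C$ first drops below $t$. At the leaf, which lies in $D_i\cup\{r\}$, it exceeds $2t$. Hence $D_i$ uses a second point of $\partial C$. By the union bound,
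$$\Pr[A\cap U(x_0)]\le\sum_{x\in\partial C\setminus\{x_0\}}\Pr[A\cap U(x)].$$
The map $u\mapsto\min\{\Pr[A],\theta u\}$ is nondecreasing and subadditive, so $b_S(x_0)\le\sum_{x\ne x_0}b_S(x)$. Therefore
$$\sum_{x\in\partial C}w_S(x)\ge2\Pr[A]-b_S(x_0)+\sum_{x\neq x_0}b_S(x)\ge2\Pr[A].\qquad∎$$

### 3.3 The charge on one point

**Proof of Theorem 3.2.** Take $\theta=2$, and fix a point $x$ interior to an edge $e$. By Lemma 3.4, it suffices to show that $\mathbf E_S[w_S(x)]\le\min\{1/(N+1),2p_e\}$.

Arrange the scenarios along $[0,1]$ in nonincreasing order of $d(x,S)$, where $d(x,\emptyset)=\infty$. Give each $S$ an interval of length $\pi(S)$, and let $S(s)$ be the scenario at position $s$. The samples correspond to $N$ independent uniform positions. Let $y(s)$ be the measure of the positions in $[0,s]$ whose scenario uses $x$, and let $z(s)=s-y(s)$.

Let $B_s$ be the event that all samples lie before $s$. Then $\Pr[B_s]=s^N$ and $\Pr[B_s\setminus U]=z(s)^N$. A sample at position $s$ or later is at least as close to $x$ as $S(s)$ is, so
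$$A(S(s),x)\subseteq B_s.\tag{3.4}$$

Put $g(z,y)=\max\{0,\,2z^N-(z+y)^N\}$. If $S(s)$ uses $x$, then
$$w_{S(s)}(x)=\max\{\Pr[A],2\Pr[A\setminus U]\}\le\max\{s^N,2z^N\}=s^N+g.\tag{3.5}$$
Otherwise,
$$w_{S(s)}(x)\le\min\{s^N,\,2s^N-2z^N\}=s^N-g.\tag{3.6}$$

*The bound $2p_e$:* In both cases $w_{S(s)}(x)\le2s^N-2z(s)^Nz'(s)$. Since $z(1)=1-p_e$, integration gives
$$\mathbf E_S[w_S(x)]\le\frac{2\,(1-(1-p_e)^{N+1})}{N+1}\le2p_e.$$

*The bound $1/(N+1)$:* By (3.5) and (3.6), it suffices to show that $\int g\,dy\le\int g\,dz$ along the path $(z(s),y(s))$. Define
$$\Phi(z,y)=\int_0^zg(\zeta,y)\,d\zeta,\qquad z_0=\frac{y}{2^{1/N}-1}.$$
For $z\le z_0$, both $g$ and $\Phi$ vanish. For $z>z_0$, we have $\partial_z\Phi=g$ and $\partial_y\Phi=-\Delta$, where
$$\Delta=(z+y)^N-(z_0+y)^N\ge z^N-z_0^N$$
by convexity. Since $2z_0^N=(z_0+y)^N$, we get $g=2(z^N-z_0^N)-\Delta\le\Delta$.

Thus $\Phi$ is continuously differentiable, with $\partial_z\Phi=g$ and $\partial_y\Phi\le-g$ everywhere. As $\Phi(0,0)=0$,
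$$0\le\Phi(z(1),y(1))\le\int g\,dz-\int g\,dy.\qquad∎$$

## 4. SPANNING TREES SUFFICE

A minimum spanning tree can cost twice as much as a Steiner tree. In the two-stage problem this loss can be absorbed, because the places where the second stage is expensive are places where the spanning tree is cheap. To show this we charge both stages together.

**Theorem 4.1** *Let $0<n\le\sigma/2$, and let $N$ be Poisson with mean $n$. Then* Boost($N$), *with the minimum spanning tree heuristic as $\mathcal A$, has expected cost at most $(1+\sigma/n)Z^*$.*

**Proof.** Put $h=\sigma/n\ge2$, $H=1+h$ and $R=n\,\mathbf E[\mathrm{mst}(S\mid D)]$. The expected cost is at most $\mathbf E[\mathrm{mst}(D)]+hR$.

*First stage:* In formula (2.2) for $\mathrm{mst}(D)$, call a cluster *pure* if it meets $D_i$ for exactly one index $i$, and *mixed* otherwise. The pure clusters contribute $\sum_i\mathrm{mst}(D_i\mid\bigcup_{j\ne i}D_j)$. This has expectation $R$, by the Poisson identity $\mathbf E[Nf(N-1)]=n\mathbf E[f(N)]$.

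Each mixed cluster counted in (2.2) has a moat point used by some sample. Let $M(x)$ be the event that some sample uses $x$ and $C(D,x)$ is mixed. By (2.3), the mixed clusters contribute at most $2\int_\Gamma\Pr[M(x)]\,dx$ in expectation.

Fix $x$ interior to an edge $e$. Arrange the scenarios as in Section 3.3, but rescaled to $[0,n]$, so that the samples form a Poisson process of rate one. Define $S(s)$, $y=y(s)$ and $B=B_s$ as before, and write $A=A(S(s),x)$. Then (3.4) still holds, and
$$\Pr[B]=e^{s-n},\qquad\Pr[B\setminus U]=e^{s-n}e^{-y},\qquad y(n)=np_e.$$

The position $s$ of the last sample has density $\Pr[B_s]$. Given $s$, the other samples are distributed as the whole process conditioned on $B_s$. If they satisfy $A$, then $C(D,x)=C(S(s),x)$ is pure. Hence $\Pr[M(x)]\le\int_0^n\mu(s)\,ds$, where
$$\mu(s)=\begin{cases}\Pr[B\setminus A]&\text{if }S(s)\text{ uses }x,\\ \Pr[(B\setminus A)\cap U]&\text{otherwise.}\end{cases}$$

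*Both stages:* The expected cost is at most $HR$ plus the mixed contribution. Apply Lemma 3.4 with $\theta=2h/H$. The cost is then at most $\int_\Gamma L(x)\,dx$, where
$$L(x)=\int_0^n\big(Hw_{S(s)}(x)+2\mu(s)\big)\,ds.$$
If $S(s)$ uses $x$, then $Hw=\max\{H\Pr[A],\ 2\Pr[A]+2h\Pr[A\setminus U]\}$. Otherwise, $Hw=\min\{H\Pr[A],\ 2h\Pr[A\cap U]\}$. Using $A\subseteq B$ and $H,2h\ge2$, we obtain
$$Hw+2\mu\le e^{s-n}\cdot\begin{cases}\max\{H,\ 2+2he^{-y}\}&\text{if }S(s)\text{ uses }x,\\ \min\{H,\ 2h(1-e^{-y})\}&\text{otherwise.}\end{cases}\tag{4.7}$$

**Claim 4.2** *There is a continuous, piecewise smooth function $W$ on $[0,\infty)$ such that*
$$\min\{H,2h(1-e^{-y})\}\le W(y)\le H\min\{1,2y\}$$
*and, except at two points, $W(y)+W'(y)\ge\max\{H,2+2he^{-y}\}$.*

Given the claim, the right side of (4.7) is at most $\frac{d}{ds}\big[e^{s-n}W(y(s))\big]$ for almost every $s$. So
$$L(x)\le W(np_e)\le H\min\{1,\sigma p_e\}.$$
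By (2.1), the expected cost is at most $HZ^*$. ∎

**Proof of Claim 4.2.** Let $y_0=\ln\frac{2h}{h-1}$, so that $2h(1-e^{-y_0})=2+2he^{-y_0}=H$. The quantity $y_0-1/h$ decreases in $h$ and equals $\ln4-\frac12<1$ at $h=2$. Hence $hy_0\le H$.

Let $y_1$ be the positive root of $(h-1)(e^y-1)=hy$. At $y_0$ the left side equals $H\ge hy_0$, so $y_1\le y_0$. Define
$$W(y)=\begin{cases}2(1-e^{-y})+2hye^{-y}&0\le y\le y_1,\\ 2h(1-e^{-y})&y_1\le y\le y_0,\\ H&y\ge y_0.\end{cases}$$
The first expression minus the second is $2e^{-y}\big(hy-(h-1)(e^y-1)\big)$. This is nonnegative on $[0,y_1]$ and zero at $y_1$, which gives continuity and the lower bound on $W$.

On the three pieces, $W'$ equals $2e^{-y}(H-hy)$, $2he^{-y}$ and $0$. All these values lie in $[0,2H]$, which gives the upper bound.

Finally, $W+W'$ equals $2+2he^{-y}$, $2h$ and $H$ on the three pieces. The first and third are the required maximum. The second is at least the maximum, because $2h\ge H$ and $e^{y}\ge(e^{y_1}-1)/y_1=h/(h-1)$. ∎

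## 5. FACILITY LOCATION

Now facilities and clients lie in a metric space, and several clients may share a location. Facility $v$ costs $f_v$ in the first stage and $\sigma f_v$ in the second. Each realized client pays its distance to an open facility, without inflation. Write the optimal cost as $Z^*=Z_0+Z_r+Z_c$, the three terms being the expected first-stage opening, second-stage opening and connection costs. Definition 2.1 carries over.

We use the polynomial-time greedy algorithm $\mathcal J$ of Jain, Mahdian, Markakis, Saberi and Vazirani [8]. If a metric instance has a solution with opening cost $F$ and connection cost $C$, then $\mathcal J$ returns one of total cost at most $F+2C$.

**Algorithm Boost-FL($N$)**

1. Form the instance whose clients are those of the $N$ samples, with multiplicity, and divide all distances by $N$.
2. Run $\mathcal J$, then add single facilities as long as this lowers the cost. Open the resulting set $X$.
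3. When $S$ arrives, run $\mathcal J$ on $S$ with the original distances, with $X$ free and every other facility $v$ priced at $\sigma f_v$.

**Theorem 5.1** *If $2\le N+1\le\sigma/35$, then* Boost-FL($N$) *has ratio at most $1+\sigma/(N+1)$.*

We need a fact about independent random variables.

**Claim 5.2** *Let $m_1,\dots,m_{N+1}$ be i.i.d., nonnegative and finitely supported, with $N\ge1$. Put $P_i=m_i/\sum_jm_j$, with $P_i=0$ if the sum vanishes. Let $I$ be the event that some $P_i>7/8$, and let*
$$Q=\sum_{i:\,P_i\le7/8}\frac{P_i}{1-P_i}.$$
*Then $Q\le8$ always, and $\mathbf E[Q]\le12\,(1-\Pr[I])$.*

**Proof of Theorem 5.1.** Put $h=\sigma/(N+1)\ge35$.

*First stage:* Compare with the union of the optimal plan's solutions for the samples. This gives
$$\mathbf E[f(X)]\le Z_0+(N/\sigma)Z_r+2Z_c.$$
No further facility lowers the cost, so $\sum_{j\in J}(d(j,X)-d(j,v))\le Nf_v$ for every facility $v$ and every nonempty collection $J$ of sampled clients. By the triangle inequality,
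$$|J|\,d(v,X)\le Nf_v+2\sum_{j\in J}d(j,v).\tag{5.8}$$

*Second stage:* Write $D_{N+1}=S$. We build a solution against which to compare $\mathcal J$. Open $F_S^*$, and serve its clients as the optimal plan does.

For $v\in F_0^*$, let $m_i$ be the number of clients of $D_i$ that the optimal plan sends to $v$, and let $C_i$ be their total distance to $v$. If $P_{N+1}>7/8$, open $v$. If $0<P_{N+1}\le7/8$, redirect the clients of $v$ to the facility of $X$ nearest to $v$. By (5.8), this raises the connection cost by at most
$$\frac{P_{N+1}}{1-P_{N+1}}\Big(Nf_v+2\sum_{i=1}^{N+1}C_i\Big).$$
Recall that the guarantee of $\mathcal J$ doubles connection costs. By symmetry among the $N+1$ scenarios and Claim 5.2, the expected extra cost due to $v$ is at most
$$\frac{\mathbf E\big[\sigma f_v\mathbf 1_I+2Q\,(Nf_v+2\sum_iC_i)\big]}{N+1}\le f_v\big(h\Pr[I]+24(1-\Pr[I])\big)+32\,\mathbf E[C_1]\le hf_v+32\,\mathbf E[C_1].$$
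So the second stage costs at most $Z_r+2Z_c+hZ_0+32Z_c$ in expectation.

The two stages total at most $(1+h)Z_0+2Z_r+36Z_c\le(1+h)Z^*$. ∎

**Proof of Claim 5.2.** Each term of $Q$ is at most $8P_i$, so $Q\le8$. Define the following sum over ordered pairs:
$$\Psi=\sum_{i\ne j}P_iP_j\,\big[1-2P_i-2P_j+6P_iP_j\big].$$
Let $\psi(u)=(u-u^2)e^{-u}$. Since $\int_0^\infty\tau^ke^{-\tau M}d\tau=k!/M^{k+1}$, the $(i,j)$ term of $\Psi$ equals
$$\int_0^\infty\psi(\tau m_i)\,\psi(\tau m_j)\prod_{l\ne i,j}e^{-\tau m_l}\,\frac{d\tau}{\tau}.$$
By independence, its expectation is $\int_0^\infty(\mathbf E\,\psi(\tau m_1))^2(\mathbf E\,e^{-\tau m_1})^{N-1}d\tau/\tau\ge0$. Thus $\mathbf E[\Psi]\ge0$.

Every bracket is at most 1, because $6P_iP_j\le\frac32(P_i+P_j)^2\le2(P_i+P_j)$. So $\Psi\le1$, and $Q+4\Psi\le12$ always.

Now suppose $I$ occurs, say $P_1=1-\delta$ with $\delta<1/8$. Every bracket involving index 1 is at most $-1+6\delta\le-1/4$. Hence
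$$\Psi\le-\tfrac12\delta(1-\delta)+\delta^2\le-\tfrac5{16}\delta.$$
Also $Q\le\frac87\delta$, so $Q+4\Psi\le0$ on $I$. We conclude that $\mathbf E[Q]\le\mathbf E[Q+4\Psi]\le12(1-\Pr[I])$. ∎

## 6. LOWER BOUNDS

In each construction the graph is fixed and $\pi$ is chosen at random. A lower bound on an algorithm's average cost then holds for some fixed $\pi$. We make no assumption on running time.

### 6.1 Few samples

**Theorem 6.1** *Let $\sigma\ge2$ and $N\ge1$. Every $N$-sample algorithm for STEINER TREE or FACILITY LOCATION has ratio at least $1+\sigma/(N+1)$.*

The scenarios will show a hidden solution at different resolutions. When the realized scenario is finer than every sample, the solution must be bought again.

**Proof.** Fix a large integer $k>\sigma$, and let $K=k^2+k$. For each problem we describe independent hidden choices $\omega_1,\dots,\omega_K$ and scenarios $S_1,\dots,S_K$, where $S_\ell$ is determined by $\omega_1,\dots,\omega_\ell$. They will have three properties.

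- **P1.** For every $\omega$, every distribution on the $S_\ell$ has $Z^*\le1+O(\sigma/k)$.
- **P2.** After a first stage of cost $f$, the second stage costs at least $\sigma(1-f)$ in every scenario.
- **P3.** Fix $\omega_1,\dots,\omega_M$ and a first stage of cost $f$. For $\ell>M$, the second-stage cost for $S_\ell$, averaged over the remaining choices, is at least $\sigma(1-(1+f)/k)$.

*Steiner Tree:* Let $G_0$ be one edge of length 1 with the root at one end. Obtain $G_\ell$ from $G_{\ell-1}$ by replacing each edge with $k$ internally disjoint paths, each made of $k$ edges of length $k^{-\ell}$. The graph is $G_K$. The choice $\omega_\ell$ selects one of the $k$ paths uniformly for each edge of $G_{\ell-1}$. These choices refine the original edge into a path $P_\ell$ in $G_\ell$. Let $S_\ell$ consist of the non-root vertices of $P_\ell$.

Buying $P_K$ gives P1. Every scenario has a terminal at distance 1 from the root, which gives P2.

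For P3, consider the $k^M$ paths that $\omega_{M+1}$ selects for the edges of $P_M$. In $G_K$, each becomes a chain of $k$ blocks, and consecutive blocks meet at a terminal of $S_\ell$. A feasible solution must cross all but at most one block of each chain from end to end. So it has length at least $k^M(k-1)k^{-M-1}=1-1/k$ inside the chains. Each first-stage edge lies in a selected chain with probability at most $1/k$, and P3 follows.

*Facility Location:* Take a complete $k$-ary tree of depth $K$, in which edges entering depth $\ell$ have length $k^{-\ell}$. Each leaf is a facility of cost 1. Starting from the top, $\omega_\ell$ selects a uniform child $u_\ell$ of $u_{\ell-1}$. The scenario $S_\ell$ has $\lceil\sigma\rceil k^\ell$ clients at $u_\ell$.

Opening $u_K$ gives $Z^*\le1+\lceil\sigma\rceil/(k-1)$, which is P1. If no first-stage facility lies in the subtree of $u_\ell$, then the second stage pays at least $\sigma$, for opening or for connection. This gives P2. It also gives P3, since the subtree of $u_{M+1}$ contains a first-stage facility with probability at most $f/k$.

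*The distribution:* Choose $a$ uniformly from $\{0,\dots,k^2-1\}$, independently of $\omega$. Let $\pi$ be uniform on $S_{a+1},\dots,S_{a+k}$. As in the classical game of guessing the larger number, the random shift hides how high the sampled levels rank.

Let $M$ be the highest sampled level. Condition on the sampled levels, on $\omega_1,\dots,\omega_M$ and on the algorithm's coins. This fixes the first stage, of cost $f$ say. Let $\eta$ be the conditional probability that the realized level exceeds $M$.

Suppose $M\ge k$, which fails with probability at most $1/k$. Then $a$ is conditionally uniform on an interval of at most $k$ integers starting at $M-k$. So $\eta$, the conditional mean of $(a+k-M)/k$, is at most $1/2$, and $\sigma(1-\eta)\ge1$. By P2 and P3, the conditional expected cost is at least
$$f+\max\{0,1-f\}+\sigma\eta\Big(1-\frac{1+f}k\Big)\ \ge\ 1+\sigma\eta-\frac{2\sigma}k.$$
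Finally, $\mathbf E[\eta]=\frac1k\sum_{j=0}^{k-1}(j/k)^N\ge\frac1{N+1}-\frac1k$. So the expected cost is at least $1+\sigma/(N+1)-O(\sigma/k)$. Apply P1 and let $k\to\infty$. ∎

**Remark 6.2** Neither the construction nor its error term depends on $N$. For $N=0$, P3 gives a lower bound of $\sigma$. Averaging over a Poisson $N$ of mean $n$ therefore gives the lower bound $(1-e^{-n})(1+\sigma/n)$ when $\sigma\ge2$. Thus no algorithm given the same samples as in Theorem 4.1 can improve on its guarantee by more than a factor $1-e^{-n}$.

### 6.2 Many samples

**Theorem 6.3** *Let $\sigma\ge2$ and $N\ge1$, and consider an $N$-sample algorithm for STEINER TREE.*

*(a) Its ratio is at least $(16\sigma-8)/(7\sigma+8)$, however large $N$ is.*

*(b) If its first stage always connects all sampled terminals to the root, its ratio is at least $(6\sigma+3N)/(3\sigma+5)$, and also at least $\varphi^2-6/\sigma$.*

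**Proof.** Take $m$ groups of $k^2$ terminals each, with $k$ large. For every tuple $J=(J_1,\dots,J_m)$, where $J_i$ is a $k$-subset of group $i$, add a *spider* with its own center and its own $m$ hubs. Hub $i$ is joined to each terminal of $J_i$ by a *leg* of length 3, and to the center by a *spoke* of length 1. These legs and spokes *belong to group $i$*. The center is joined to $r$ by an edge of length 4.

Choose $J$ uniformly, and let a scenario be one uniform terminal from $\bigcup_iJ_i$. Buying the spokes and the root edge of spider $J$ in advance shows that $Z^*\le3\sigma+m+4$.

Condition on the samples and on the algorithm's coins, which fixes $F_0$. If $c(F_0)>L:=8\sigma+3N$, the cost already exceeds both bounds proved below. Otherwise $F_0$ has edges in at most $L$ spiders, which we call *touched*.

Given its group, the realized terminal repeats a sample with probability at most $N/k$. Otherwise it is uniform among the unsampled terminals of the group. So it lies in a touched spider with probability at most
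$$\delta=\frac Nk+\frac{Lk}{k^2-N},$$
which tends to 0 as $k\to\infty$.

Suppose the realized terminal is in group $i$ and lies in no touched spider. Its path to $r$ runs inside an untouched spider until it reaches another terminal or $r$. This part has length 6 if it ends in group $i$, and 8 otherwise. In the first case, the path must still use another leg and a spoke of group $i$. So the length bought in the second stage is at least $6+x_i$, where
$$x_i=\begin{cases}2&\text{if }F_0\text{ has no leg of group }i,\\ 1&\text{if it has a leg but no spoke of group }i,\\ 0&\text{otherwise.}\end{cases}$$
If $c_i$ is the total length of the edges of $F_0$ that belong to group $i$, then $c_i+2x_i\ge4$ in all three cases.

For (a), take $m=\lfloor\sigma/2\rfloor$. The expected cost is at least
$$\sum_ic_i+(1-\delta)\frac\sigma m\sum_i(6+x_i)\ \ge\ (1-\delta)(6\sigma+4m)\ \ge\ (1-\delta)(8\sigma-4),$$
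while $Z^*\le\frac72\sigma+4$. Let $k\to\infty$.

For (b), take $m=1$, so that $Z^*\le3\sigma+5$. With probability tending to 1 the samples are distinct, and then $F_0$ contains at least $N$ legs. The expected cost is therefore at least $3N+6\sigma-o(1)$, which gives the first bound. If $N+1>\sigma/\varphi$, this bound is at least $(3\varphi^2\sigma-3)/(3\sigma+5)\ge\varphi^2-6/\sigma$. Otherwise Theorem 6.1 gives ratio at least $1+\varphi=\varphi^2$. ∎

**Remark 6.4** For $N+1>\sigma/\varphi$ and large $\sigma$, a gap remains between $16/7\approx2.286$ and $\varphi^2\approx2.618$. By Theorem 6.3(b), any algorithm that improves on the upper end must leave some of its sampled terminals unconnected.
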